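# Downlink Compression Improves the Top$_K$ Gap Constant by at Most $O(\sqrt N)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Top$_K$ sparsification lets each of $N$ workers send only $K$ of its $d$ gradient entries. One line of convergence analysis charges it a gap constant, which measures how far sparsification is from commuting with averaging. Zou, De Sterck and Liu observed experimentally that sparsifying the server's reply makes this constant smaller, and so improves the convergence bound. We determine how large the improvement can be, for identically distributed workers with non-degenerate noise, in mean square and in the limit of small step size. Downlink compression reduces the constant in the bound by a factor of at most $O(\sqrt{\min(N,d/K)})$, and we construct convex problems that attain this factor. With independent Gaussian noise in each coordinate, the factor is only $O(\sqrt{\log(2d/K)})$. The main ingredient is a lower bound that holds on every problem: with or without downlink compression, the gap is of order $\|\nabla F\|_1/\sqrt K$, up to the size of one stochastic gradient. For dense gradients, both constants are therefore of order $\sqrt{d/K}$ at arbitrarily small positive noise.

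## 1 Introduction

In data-parallel training, $N$ workers minimize a function $F:\mathbb R^d\to\mathbb R$ through the iteration

$$w_t=w_{t-1}-\frac{\alpha}{N}\sum_{q=1}^N u_t^q,$$

where $u_t^q$ is a stochastic gradient computed by worker $q$ at $w_{t-1}$. Exchanging these vectors is expensive. In top$_K$ SGD, a worker sends its $K$ largest entries and stores the remainder for later rounds. The bidirectional version treats the server's reply in the same way [10].

Alistarh *et al.* [1] analyze the unidirectional method by comparing its update with the one that a single machine holding all the stored errors would make. They assume that the difference, which we call the *gap*, is at most $\hat\rho$ times the norm of the averaged gradient. Zou *et al.* [15] prove a bound of the same form for the bidirectional method, with a constant $\rho$ in place of $\hat\rho$. Their experiments give $\rho\ll\hat\rho$, which is their evidence that downlink compression improves the bound.

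Both constants are defined by the trajectory of the algorithm, and neither paper relates them to the problem being solved. We ask how small they can be, and how much smaller $\rho$ can be than $\hat\rho$.

**Related work.** The gap assumption and its variants also support the analyses of SparCML [9] and Ok-Top$k$ [8]. Alistarh *et al.* give a one-step example in which opposite gradients produce a large gap, and they interpret the assumption as a bound on the variability of the workers' gradients. Chen *et al.* [3] study the similarity of the workers' stored errors. We know of no earlier lower bound on either constant along a training run, and no earlier inequality between the two.

Other analyses avoid the gap assumption by bounding individual gradients or their dissimilarity, for one-way [11, 12] and two-way [13, 14] compression. Berg Thomsen *et al.* [2] give tight analyses of uplink error feedback, and Huang *et al.* [5] give lower bounds for general compressed algorithms. These are worst-case results over classes of compressors, and they do not determine the gap constants. Our proofs borrow stochastic averaging [7] and Kingman's second-moment argument for queues [6].

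**Contributions.**

- **A lower bound on every problem.** For every $N\ge2$, both gaps are of order $\|\nabla F\|_1/\sqrt K$, up to the size of one stochastic gradient. Small variance does not make them small.
- **A limit on what downlink compression can gain.** We prove that $(1+\hat\rho)/(1+\rho)=O(\sqrt{\min(N,d/K)})$, with a much smaller bound for Gaussian noise.
- **A matching example.** For all $N\ge2$ and $d\ge4K$, we construct a convex problem with $\rho\le1$ and $1+\hat\rho=\Omega(\sqrt{\min(N,d/K)})$.

## 2 Top$_K$ SGD Algorithms

Let $N\ge2$, $1\le K\le d$ and $\kappa=d/K$. A *top$_K$ part* of $v$ keeps $K$ entries of largest magnitude and sets the others to zero. Its Euclidean norm, written $\|v\|_{(K)}$, defines a norm on $\mathbb R^d$. The operator $\mathrm{Top}_K$ returns the top$_K$ part that breaks ties by smallest index. A bar denotes the average over workers.

The step size $\alpha$ is constant, and we measure stored errors in units of $\alpha$. Starting from $e_0^q=0$, worker $q$ computes

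$$a_t^q=e_{t-1}^q+u_t^q,\qquad c_t^q=\mathrm{Top}_K(a_t^q),\qquad e_t^q=a_t^q-c_t^q,\tag{1}$$

and sends $c_t^q$ to the server.

**Algorithm 1 (unidirectional).** Set $w_t=w_{t-1}-\alpha\bar c_t$.

**Algorithm 2 (bidirectional).** Starting from $\delta_0=0$, set

$$g_t=\delta_{t-1}+\bar c_t,\qquad y_t=\mathrm{Top}_K(g_t),\qquad \delta_t=g_t-y_t,\qquad w_t=w_{t-1}-\alpha y_t.$$

Put $x_t=\mathrm{Top}_K(\delta_{t-1}+\bar a_t)=\mathrm{Top}_K(g_t+\bar e_t)$. The two gaps are

$$\hat\Delta_t=\mathrm{Top}_K(\bar a_t)-\bar c_t,\qquad \Delta_t=x_t-y_t.$$

Assumptions 3.5 and 3.6 of [15] bound $\|\Delta_t\|/\|\bar u_t\|$ and $\|\hat\Delta_t\|/\|\bar u_t\|$ in every round. One unusually small $\bar u_t$ can spoil such a bound, so we use the mean-square constants

$$\rho_\alpha^2=\frac{\sum_{t=1}^T\mathbb E\|\Delta_t\|^2}{\sum_{t=1}^T\mathbb E\|\bar u_t\|^2},\qquad
\hat\rho_\alpha^2=\frac{\sum_{t=1}^T\mathbb E\|\hat\Delta_t\|^2}{\sum_{t=1}^T\mathbb E\|\bar u_t\|^2}.$$

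The first is evaluated along Algorithm 2 and the second along Algorithm 1. They never exceed the per-round constants, so our lower bounds apply to those as well.

They also suffice for the convergence proof. Let $r_t=\bar e_t+\delta_t$, and suppose $\mathbb E\|\bar u_t\|^2\le M$. Then

$$\|r_t\|\le\sqrt{1-1/\kappa}\,(\|r_{t-1}\|+\|\bar u_t\|)+\|\Delta_t\|,$$

so Minkowski's inequality gives $\frac1T\sum_{t\le T}\mathbb E\|r_t\|^2\le4\kappa^2(1+\rho_\alpha)^2M$. For an $L$-smooth $F\ge F^*$, the descent inequality in the proof of [15, Theorem 3.1] now yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2\le\frac{2(F(w_0)-F^*)}{\alpha T}+\alpha LM+4\alpha^2L^2M\kappa^2(1+\rho_\alpha)^2.\tag{2}$$

Algorithm 1 satisfies (2) with $\hat\rho_\alpha$. The improvement due to downlink compression is thus measured by $(1+\hat\rho_\alpha)/(1+\rho_\alpha)$.

## 3 Analysis of the Gap Constants

### 3.1 Analytic Assumptions

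**Assumption 3.1 (Smoothness).** $F$ is bounded below and $\nabla F$ is Lipschitz.

**Assumption 3.2 (Identically distributed workers).** Given the past, $u_t^1,\dots,u_t^N$ are independent with law $Q_{w_{t-1}}$. The law $Q_w$ has mean $\nabla F(w)$, and its fourth moment is bounded uniformly in $w$.

**Assumption 3.3 (Non-degenerate noise).** The map $w\mapsto Q_w$ is continuous in total variation. For each fixed $w$, the chain $e_t$ in (1), driven by independent samples from $Q_w$, converges in total variation to a law $\pi_w$, uniformly over bounded sets of starting points.

**Remark.** Assumption 3.3 holds for any oracle that is weakly continuous in $w$, once independent $\mathcal N(0,\eta^2I)$ noise with any $\eta>0$ is added. Continuity follows from Scheffé's lemma. For convergence, note that

$$\mathbb E[\|e_t\|\mid e_{t-1}]\le\sqrt{1-1/\kappa}\,\|e_{t-1}\|+\text{const}.$$

If $Q_w$ has a positive continuous density, the transition laws from any bounded set dominate a common nonzero measure. These are the two hypotheses of Harris's theorem [4], which gives the required convergence. Convergence also holds if $Q_w$ has an atom at $0$, since $\lceil\kappa\rceil$ consecutive zero gradients erase any stored error.

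### 3.2 Bounds on the Constants

Define

$$S(w)=\frac{\|\nabla F(w)\|_1}{\sqrt K},\qquad U(w)^2=\int\|u\|^2\,dQ_w,\qquad G(w)^2=\Big(1-\frac1N\Big)\|\nabla F(w)\|^2+\frac{U(w)^2}{N}.$$

Here $U$ is the size of one stochastic gradient and $G$ is the size of the average of $N$ of them. We have

$$\|\nabla F\|\le G\le U\le\sqrt N\,G,\qquad S\le\sqrt\kappa\,G.\tag{3}$$

Fix $\tau>0$ and run $T=\lceil\tau/\alpha\rceil$ rounds. Let $\omega$ be the gradient flow, $\omega'=-\nabla F(\omega)$ with $\omega(0)=w_0$. Write $S_\tau,U_\tau,G_\tau$ for the root mean squares of $S,U,G$ along $\omega$ over $[0,\tau]$, and assume $G_\tau>0$.

From now on, $\rho$ and $\hat\rho$ denote arbitrary limit points of $\rho_\alpha$ and $\hat\rho_\alpha$ as $\alpha\to0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

**Theorem 3.1.** *There is an absolute constant $\varepsilon>0$ such that, under Assumptions 3.1–3.3,*

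$$\varepsilon S_\tau-U_\tau\le\rho\,G_\tau\le20S_\tau+9U_\tau,$$

$$\tfrac12\big(1-N^{-1/2}\big)^2S_\tau-\tfrac32U_\tau\le\hat\rho\,G_\tau\le4S_\tau+2U_\tau.$$

**Theorem 3.2.** *Under Assumptions 3.1–3.3, let $R=\min(S_\tau,U_\tau)/G_\tau$. Then $R\le\sqrt{\min(N,\kappa)}$, and*

$$\hat\rho\lesssim1+\rho+R,\qquad \rho\lesssim1+\hat\rho+R.$$

*If every $Q_w$ is Gaussian with nonsingular diagonal covariance, then also $\hat\rho\lesssim\rho+\sqrt{\log(2\kappa)}$.*

**Theorem 3.3.** *For every $N\ge2$, $d\ge4K$ and $\tau>0$, there is a convex problem satisfying Assumptions 3.1–3.3 with*

$$\rho\le1,\qquad 1+\hat\rho\gtrsim\sqrt{\min(N,\kappa)}.$$

Hence the largest factor by which downlink compression can reduce the last term of (2), as $\alpha\to0$, is $\Theta(\min(N,d/K))$. A large reduction requires $R\gg1$: noise must dominate each worker's gradient, while $\|\nabla F\|_1/\sqrt K$ still dominates the averaged noise.

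### 3.3 Proof

We first reduce to a stationary process at a fixed model $w$. Energy identities then give every inequality of Theorem 3.1 except the lower bound on $\rho$. For that bound, we show that a small gap would force independent workers to send the same coordinate at nearly the same time.

A *stationary run at $w$* is a stationary process $(u_t^q,e_t^q,c_t^q,\delta_t,y_t,x_t)_{t\in\mathbb Z}$ with finite fourth moments and the following properties.

- **(R1)** The workers are independent stationary copies of the chain (1), driven by $Q_w$.
- **(R2)** With $g_t=\delta_{t-1}+\bar c_t$, the vectors $y_t$ and $x_t$ are top$_K$ parts of $g_t$ and $g_t+\bar e_t$, and $\delta_t=g_t-y_t$.
- **(R3)** $\mathbb E\langle\delta_{t-1},\bar u_t-\nabla F(w)\rangle=0$.

We do not need stationary runs to be unique.

**Lemma 3.4.** *Run either algorithm; in Algorithm 1, compute the server variables without using them. Fix $\theta\in(0,\tau]$. Let $t_\alpha(\theta)$ be $\lceil\theta/\alpha\rceil$ plus an independent uniform element of $\{1,\dots,\lceil\alpha^{-1/2}\rceil\}$.*

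*Every sequence $\alpha\to0$ has a subsequence along which the process shifted by $t_\alpha(\theta)$ converges in law to a stationary run at $\omega(\theta)$. The second moments of all its variables, and of $\Delta$ and $\hat\Delta$, converge too.*

*Proof.* The inequality $\|v-\mathrm{Top}_K(v)\|\le\sqrt{1-1/\kappa}\,\|v\|$ and Minkowski's inequality bound the fourth moments of all these variables, uniformly in $t$ and $\alpha$. This gives tightness and uniform integrability of squares. A further shift by one round changes the law by at most $\sqrt\alpha$ in total variation, so every limit is stationary.

With $r_t=\bar e_t$ in Algorithm 1 and $r_t=\bar e_t+\delta_t$ in Algorithm 2,

$$w_t=w_0-\alpha\sum_{j\le t}\nabla F(w_{j-1})-\alpha\sum_{j\le t}\big(\bar u_j-\nabla F(w_{j-1})\big)+\alpha r_t.$$

For $t\le2\tau/\alpha$, the last two terms are $O(\sqrt\alpha)$ in $L^2$. Grönwall's inequality gives $\max_{t\le2\tau/\alpha}\mathbb E\|w_t-\omega(\alpha t)\|^2\to0$.

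Fix $k$. In the $2k$ rounds following round $t_\alpha-k$, the iterates converge in probability to $\omega(\theta)$. By continuity in total variation, the gradients in these rounds can be coupled to agree, with probability tending to one, with i.i.d. samples from $Q_{\omega(\theta)}$ that are independent of the state at round $t_\alpha-k$. That state is tight.

Let $\alpha\to0$ and then $k\to\infty$. By Assumption 3.3, the finite-dimensional laws of the worker variables converge in total variation to those in (R1). This also covers $\hat\Delta$, which is a function of the worker variables.

Condition (R2) is closed, so it passes to the limit. Condition (R3) follows from $\mathbb E\langle\delta_{t-1},\bar u_t-\nabla F(w_{t-1})\rangle=0$ and uniform integrability. ∎

The next lemma is deterministic.

**Lemma 3.5.** *If $y$ and $x$ are top$_K$ parts of $g$ and $g+e$, then*

$$\big|\,\|x-y\|-\|e\|_{(K)}\big|\le2\|y\|,\qquad \sum_{i:\,y_i\ne0}e_i^2\le2\|x-y\|^2.$$

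*Proof.* We have $\|x\|=\|g+e\|_{(K)}$ and $\|y\|=\|g\|_{(K)}$. So both $\|x-y\|$ and $\|e\|_{(K)}$ are within $\|y\|$ of $\|x\|$.

Let $I$ and $I'$ be the sets of $K$ indices kept by $y$ and $x$. On $I\cap I'$ we have $e_i=(x-y)_i$. Match each $i\in I\setminus I'$ with a distinct $j\in I'\setminus I$. Then

$$|e_i|\le|g_i|+|g_i+e_i|\le|y_i|+|x_j|=|(x-y)_i|+|(x-y)_j|.$$

Squaring and summing proves the second claim. ∎

For the following lemmas, fix a stationary run at $w$. We omit $w$ and, where possible, the time and worker indices. Write $[z]=(\mathbb E\|z\|^2)^{1/2}$, and set

$$\mu=\nabla F(w),\qquad m=\mathbb Ee,\qquad J=\langle m,\mu\rangle,$$

$$W=[c],\qquad B=[y],\qquad A=\big(\mathbb E\|\bar e\|_{(K)}^2\big)^{1/2},\qquad D=[\Delta],\qquad\hat D=[\hat\Delta].$$

Stationarity gives $\mathbb Ec=\mathbb Ey=\mu$. Since the largest entries are sent,

$$\|e\|_\infty\le\|c\|/\sqrt K,\qquad\|\delta\|_\infty\le\|y\|/\sqrt K.\tag{4}$$

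**Lemma 3.6.** *We have*

$$W^2=U^2+2J,\qquad[\bar c]^2=G^2+2J/N,\tag{5}$$

$$B^2+2\,\mathbb E\langle\bar e,y\rangle=G^2+2J+2\langle\mathbb E\delta,\mu\rangle.\tag{6}$$

*Moreover, $\max(S,A)\le W\le2S+U$ and $J\le A(S+G)$.*

*Proof.* The vectors $e_t$ and $c_t$ have disjoint supports, so $\|e_t\|^2+\|c_t\|^2=\|e_{t-1}+u_t\|^2$. Taking expectations gives the first identity. By independence, $[\bar c]^2=\|\mu\|^2+(W^2-\|\mu\|^2)/N$, which gives the second.

For (6), take expected squared norms in $r_t+y_t=r_{t-1}+\bar u_t$, where $r=\bar e+\delta$. Then use $\langle\delta_t,y_t\rangle=0$, (R1) and (R3).

Since $c$ is $K$-sparse with mean $\mu$, we have $\|\mu\|_1\le\sqrt K\,W$. By (4), $A\le W$ and $J\le WS$. Thus $W^2\le U^2+2WS$, so $W\le2S+U$. Finally, splitting $m$ into its top$_K$ part and the remainder gives $J\le\|m\|_{(K)}(\|\mu\|+S)\le A(G+S)$. ∎

We use these identities to compare both gaps with $A$, which depends only on the workers.

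**Lemma 3.7.** *We have*

$$B\le3A+3S+G,\qquad B\le4D+7S+5G,\tag{7}$$

$$D+S+G\asymp A+S+G\asymp\hat D+S+G.\tag{8}$$

*Moreover, $D\le20S+9U$ and $\hat D\le4S+2U$.*

*Proof.* By (4), $\langle\mathbb E\delta,\mu\rangle\le BS$. So (6) gives

$$B^2\le2|\mathbb E\langle\bar e,y\rangle|+2BS+G^2+2A(S+G).$$

We use twice that $B^2\le b_1B+b_2^2$ implies $B\le b_1+b_2$ for $b_1,b_2\ge0$. First, $|\mathbb E\langle\bar e,y\rangle|\le AB$, so we may take $b_1=2A+2S$ and $b_2=A+S+G$. Second, Lemma 3.5 gives

$$|D-A|\le2B,\qquad|\mathbb E\langle\bar e,y\rangle|\le\sqrt2\,DB,\tag{9}$$

so we may take $b_1=2\sqrt2D+6S+4G$ and $b_2=D+S+G$. This proves (7).

Combining (7) and (9), we get $A\le9D+14S+10G$ and $D\le7A+6S+2G\le20S+9U$.

For the other gap, $\bar a=\bar e+\bar c$ implies

$$|\hat D-A|\le2[\bar c].\tag{10}$$

As $N\ge2$, Lemma 3.6 gives $[\bar c]\le G+\sqrt{A(S+G)}\le A/4+S+2G$. This completes (8). Finally, $\|\bar a\|_{(K)}$ and $\|\bar c\|$ are both at most the average of the $\|c^q\|$, so $\hat D\le2W$. ∎

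We turn to the lower bounds.

**Lemma 3.8.** $\hat D\ge\frac12(1-N^{-1/2})^2S-\frac32U$.

*Proof.* Since $S\le W$, we may assume $W>U$. We have $\langle a^1,c^1\rangle=\|c^1\|^2$. For $q\ne1$, independence gives $\mathbb E\langle a^q,c^1\rangle=\langle m+\mu,\mu\rangle\ge J$. As $c^1$ is $K$-sparse,

$$[\mathrm{Top}_K(\bar a)]\,W\ge\mathbb E\langle\bar a,c^1\rangle\ge\frac{W^2}N+\Big(1-\frac1N\Big)\frac{W^2-U^2}2.$$

Hence $[\mathrm{Top}_K(\bar a)]\ge\frac12(1+1/N)W-U/2$. Subtract $[\bar c]\le W/\sqrt N+U$ and use $W\ge S$. ∎

**Lemma 3.9.** *There is an absolute constant $\varepsilon>0$ such that $D+U\ge\varepsilon S$.*

*Proof.* Suppose that $D+U<\varepsilon S$ for a small $\varepsilon<1$. All $O(\cdot)$ constants in this proof are absolute.

Rescale the run so that $\|\mu\|_1=K$, that is, $S=\sqrt K$. Then $W\le3\sqrt K$, and $B\le13\sqrt K$ by (7). By (4), every coordinate of $r=\bar e+\delta$ has $L^2$ norm at most $16$.

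*Step 1: choose one coordinate.* Let $f_i=\Pr(c_i\neq0)$ and $b_i=\mathbb E[\bar e_i^2\,\mathbf 1\{y_i\ne0\}]$. We have $\sum_if_i\le K$, and $\sum_ib_i\le2D^2$ by Lemma 3.5. Therefore

$$\sum_i\Big(f_i+\frac{\mathbb Eu_i^2+b_i}{\varepsilon^2}\Big)\le3K=3\sum_i|\mu_i|.$$

So some coordinate with $\nu=|\mu_i|>0$ satisfies

$$f_i\le3\nu,\qquad\mathbb Eu_i^2\le3\varepsilon^2\nu,\qquad b_i\le3\varepsilon^2\nu.\tag{11}$$

By symmetry, take $\mu_i=\nu$. For the rest of the proof, all variables refer to this coordinate. We say that worker $q$ *sends* at time $t$ if $c_t^q\ne0$.

Put $h=\sqrt\varepsilon$, $n=\lceil100/\nu\rceil$ and $k=\lceil h/\nu\rceil$. Since $\nu^2\le\mathbb Eu^2$, we have $\nu\le3\varepsilon^2$. For small $\varepsilon$, this gives $n\nu\le101$ and $h\le k\nu\le2h$.

*Step 2: a worker that has not sent recently holds a positive error.* Write $e^-=\max(-e,0)$. Since $e_t\in\{0,e_{t-1}+u_t\}$, we have $e_t^-\le|e_{t-1}^--u_t|$. Squaring and using stationarity gives $2\nu\,\mathbb Ee^-\le\mathbb Eu^2$, so $\mathbb Ee^-\le\frac32\varepsilon^2$. Define

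$$Z^q=(e_{-k}^q)^-+\max_{-k\le s\le t\le n}\Big|\sum_{s<j\le t}(u_j^q-\nu)\Big|.$$

By Doob's inequality,

$$\mathbb EZ^q\le\tfrac32\varepsilon^2+4\sqrt{3(n+k)\varepsilon^2\nu}=O(\varepsilon).$$

For $-k\le t\le n$, the error $e_t^q$ is a sum of consecutive inputs added to either $0$ or $e_{-k}^q$. Hence $e_t^q\ge-Z^q$. If $1\le t\le n$ and worker $q$ does not send during $(t-k,t]$, then

$$e_t^q\ge e_{t-k}^q+k\nu-Z^q\ge h-2Z^q.$$

*Step 3: the workers rarely send together.* Call a pair of workers *coincident* if they send at times in $(-k,n]$ that differ by less than $k$. By independence and (11), a given pair is coincident with probability at most

$$(n+k)\cdot2k\cdot(3\nu)^2=O(h).$$

Suppose that, for some $1\le t\le n$, a number $j>N/2$ of workers send during $(t-k,t]$. Then $j\ge(N+1)/2$, so the fraction of coincident pairs is at least $j(j-1)/(N(N-1))\ge1/4$. By Markov's inequality, this has probability $O(h)$.

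Also, $\Pr(\bar Z>h/8)=O(\varepsilon/h)=O(h)$. Outside these two events, Step 2 gives

$$\bar e_t\ge h/2-2\bar Z\ge h/4\qquad\text{for all }1\le t\le n.\tag{12}$$

*Step 4: the server must broadcast.* If $y_1=\dots=y_n=0$ and $\bar Z\le1$, then $r_n-r_0=\sum_{t=1}^n\bar u_t\ge99$. Since $\mathbb E|r_n-r_0|\le32$, this has probability less than $1/3$.

So with probability at least $2/3-O(h)\ge1/2$, inequality (12) holds and $y_t\ne0$ for some $1\le t\le n$. It follows that

$$\frac{\varepsilon}{32}=\frac12\Big(\frac h4\Big)^2\le\mathbb E\sum_{t=1}^n\bar e_t^2\,\mathbf 1\{y_t\neq0\}=nb_i\le303\,\varepsilon^2.$$

This is false for a sufficiently small absolute $\varepsilon$. ∎

For Gaussian noise, we can replace $U$ in Lemma 3.9 by a quantity close to $G$.

**Lemma 3.10.** *If $Q_w=\mathcal N(\mu,\mathrm{diag}(\sigma_i^2))$ with all $\sigma_i>0$, then $S\lesssim D+G\sqrt{\log(2\kappa)}$.*

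*Proof.* If $D\ge U$, Lemma 3.9 gives $S\lesssim D$. So assume $D<U$. Lemma 3.9 then gives $S\lesssim U$, and hence $W\lesssim U\le\sqrt N\,G$.

*Step 1: the mean error points along the gradient.* Run one worker from $e_0=0$ for $t$ rounds. Negate its inputs in coordinate $i$ after the last time at which that coordinate of the error was zero. This leaves all magnitudes, and hence all selections, unchanged, and it negates $e_{t,i}$.

The map is an involution that preserves Lebesgue measure. It multiplies the density of the inputs by $\exp(-2\mu_ie_{t,i}/\sigma_i^2)$. Conditioning on $|e_{t,i}|$ and letting $t\to\infty$, we obtain

$$m_i=\mathbb E\big[\,|e_i|\tanh(\mu_i|e_i|/\sigma_i^2)\big].$$

Suppose that $\mu_i>0$; the negative case is symmetric. Let $f_i=\Pr(c_i\ne0)$, which is positive because $\mathbb Ec_i=\mu_i$. Put $k=\lfloor1/(10f_i)\rfloor$ and $h=(k\mu_i+\sigma_i\sqrt k)/2$.

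If $k\ge1$, the sum of $k$ consecutive inputs exceeds $2h$ with probability at least $0.15$. The worker sends coordinate $i$ in those rounds with probability at most $0.1$. So $\Pr(e_{k,i}-e_{0,i}\ge2h)\ge1/20$, and by stationarity $\Pr(|e_i|\ge h)\ge1/40$. Since $\tanh z\ge\frac12\min(1,z)$ for $z\ge0$,

$$m_i\ge\tfrac1{80}\min(h,\mu_ih^2/\sigma_i^2)\ge k\mu_i/320.$$

The same bound holds when $k=0$. Using $\sum_if_i\le K$ and Cauchy–Schwarz, we get

$$320J\ge\sum_{i:\,\mu_i\ne0}\frac{\mu_i^2}{10f_i}-\|\mu\|^2\ge\frac{S^2}{10}-G^2.\tag{13}$$

*Step 2: the averaged error is close to its mean.* Let $\phi^2=\mathbb E\|\bar e-m\|_{(K)}^2$. By symmetrization, $\phi^2\le4\mathbb E\|\zeta\|_{(K)}^2$, where $\zeta=\frac1N\sum_qs_qe^q$ and the $s_q$ are independent random signs.

Condition on the workers. By (4), each $\zeta_i$ is sub-Gaussian with variance proxy $v=\sum_q\|c^q\|^2/(KN^2)$, so $\mathbb E_s\exp(\zeta_i^2/4v)\le\sqrt2$. Jensen's inequality gives

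$$\exp\Big(\frac{\mathbb E_s\|\zeta\|_{(K)}^2}{4vK}\Big)\le\frac1K\sum_{i=1}^d\mathbb E_s\exp\Big(\frac{\zeta_i^2}{4v}\Big)\le2\kappa.$$

Hence $\phi^2\le16W^2\log(2\kappa)/N\lesssim G^2\log(2\kappa)$.

*Step 3: conclusion.* By (9) and (7),

$$J=\mathbb E\langle m,y\rangle\le(\sqrt2D+\phi)B\lesssim(D+\phi)(D+S+G).$$

Together with (13), this gives $S\lesssim D+\phi+G$. ∎

*Proof of Theorems 3.1 and 3.2.* Fix a sequence $\alpha\to0$ along which $\rho_\alpha\to\rho$. For $z\in\{\Delta,\hat\Delta,\bar u\}$, the second moments are bounded and $\alpha^{-1/2}=o(T)$. Therefore

$$\frac1T\sum_{t=1}^T\mathbb E\|z_t\|^2=\frac1\tau\int_0^\tau\mathbb E\|z_{t_\alpha(\theta)}\|^2\,d\theta+o(1).$$

Let $D_-(\theta)$ and $D_+(\theta)$ be the lower and upper limits of $[\Delta_{t_\alpha(\theta)}]$ along our sequence. By Lemma 3.4, each is the value of $D$ in some stationary run at $\omega(\theta)$. The value of $\hat D$ is the same in all such runs. With norms taken in $L^2(d\theta/\tau)$, Fatou's lemma and bounded convergence give

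$$\|D_-\|\le\rho\,G_\tau\le\|D_+\|,\qquad\hat\rho\,G_\tau=\|\hat D\|.$$

Theorem 3.1 now follows from Lemmas 3.7–3.9 and Minkowski's inequality.

In every stationary run, (8) gives $\hat D\lesssim D+G+S$, and Lemma 3.9 gives $S\lesssim D+U$. Hence

$$\hat D\lesssim D+G+\min(S,U).$$

Using Lemma 3.8 instead gives the same inequality with $D$ and $\hat D$ exchanged. In the Gaussian case, (8) and Lemma 3.10 give $\hat D\lesssim D+G\sqrt{\log(2\kappa)}$. Taking norms in $\theta$ and using (3) proves Theorem 3.2. ∎

## 4 Examples

### 4.1 Convergence Bound Constants for Dense Gradients

Let $F(w)=\sum_i\log\cosh w_i$, $w_0\in[1,2]^d$ and $Q_w=\mathcal N(\nabla F(w),\eta^2I)$. Along the flow, $\sinh\omega_i(\theta)=e^{-\theta}\sinh\omega_i(0)$. The entries of $\nabla F$ therefore stay within a factor $\sinh2/\sinh1<4$ of one another, so $S\ge\sqrt\kappa\,\|\nabla F\|/4$.

Suppose that $\kappa$ exceeds a suitable absolute constant. Theorem 3.1 gives

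$$\rho\asymp\hat\rho\asymp\sqrt{d/K}$$

for every $N\ge2$ and every sufficiently small $\eta>0$. At $\eta=0$, the workers coincide and both gaps are exactly zero. The small-step constants thus jump at zero noise, so no bound on the variance can make them small.

On this problem, the last term of (2) has order $\alpha^2L^2M\kappa^3$ for both algorithms. For Algorithm 1, bounding each worker's error separately, as in [11, 12], gives $\alpha^2L^2M\kappa^2$. Passing through the gap constant in (2) therefore loses a factor $d/K$, and downlink compression does not recover it.

### 4.2 The Largest Improvement

Our construction has many fast coordinates, which keep the server busy, and two slow coordinates, on which the workers hold positive errors. These errors dominate $\mathrm{Top}_K(\bar a_t)$ and make $\hat\Delta_t$ large. In the bidirectional method, the server's larger backlog on the fast coordinates hides them.

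*Proof of Theorem 3.3.* Put $n=\min(N,\lfloor\kappa\rfloor-2)$, so that $n\ge2$ and $n\ge\frac14\min(N,\kappa)$.

It suffices to treat $K=1$ and $d=n+2$. For the general case, replace each coordinate by $K$ consecutive copies and pad with zeros. Then $\mathrm{Top}_K$ selects whole blocks, and the gap constants are unchanged.

*The problem.* Call coordinates $1,2$ slow and the other $n$ fast. Let $H=120$, and let $0<p\le1/(8N)$ be chosen below. A sample from the law $Q$ is drawn as follows.

- With probability $1-4p$, it is a *spike*: it equals $H$ on one uniformly chosen fast coordinate and zero elsewhere.
- With probability $p$ each, it equals $(0,0)$, $(3,2)$, $(-9,0)$ or $(0,-9)$ on the slow coordinates and zero elsewhere.

Its mean $\mu$ has slow part $(-6p,-7p)$ and fast entries $(1-4p)H/n$.

Let $\psi'(z)=\min(1,\max(0,z))$ and $F(w)=\psi(\langle\mu,w\rangle)$. Let $Q_w$ draw from $Q$ with probability $\psi'(\langle\mu,w\rangle)$, and return $0$ otherwise. Then $F$ is convex, and every $Q_w$ has an atom at $0$. Assumptions 3.1–3.3 hold.

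All inputs have norm at most $H$, so all errors and messages are bounded independently of $p$ and $\alpha$. Take $\langle\mu,w_0\rangle$ so large that the flow on $[0,\tau]$, and the first $T$ iterates for every $\alpha\le1$, stay where $\psi'=1$. The inputs are then i.i.d. with law $Q$, and

$$\frac{H^2}{4n}\le G^2\le\frac{3H^2}n.\tag{14}$$

*The workers.* A spike is sent at once and leaves the stored error unchanged. The other inputs change the slow part of the error as follows.

| Old error | Input $(0,0)$ | Input $(3,2)$ | Input $(-9,0)$ | Input $(0,-9)$ |
|---|---|---|---|---|
| $(0,0)$ | $(0,0)$ | $(0,2)$ | $(0,0)$ | $(0,0)$ |
| $(0,2)$ | $(0,0)$ | $(3,0)$ | $(0,2)$ | $(0,0)$ |
| $(3,0)$ | $(0,0)$ | $(0,2)$ | $(0,0)$ | $(3,0)$ |

Thus $\bar e_t$ vanishes on the fast coordinates and lies in $[0,3]$ on the slow ones.

*The unidirectional gap.* In stationarity, the most recent input that is not a spike equals $(3,2)$ with probability $1/4$. Hence $m_1+m_2\ge1/2$, so $A\ge1/4$. Also $J\le0$, so $[\bar c]\le G$ by (5). From (10) and (14),

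$$\hat\rho\ge\frac1{4G}-2\ge\frac{\sqrt n}{7H}-2.$$

It follows that $1+\hat\rho\ge\sqrt n/(14H)$.

*The bidirectional gap.* Each nonzero broadcast of a slow coordinate resets that coordinate of $\delta$. It can therefore be charged to a distinct uplink message that is not a spike. The expected fraction of rounds with such a broadcast is at most $4pN$. Since $\Delta_t$ is bounded independently of $p$, we can choose $p$ so that these rounds contribute at most $1/N$ to $\frac1T\sum_t\mathbb E\|\Delta_t\|^2$.

Consider any other round, and let $h_t$ be the largest fast entry of $g_t$. If $x_t$ vanishes on the slow coordinates, then $x_t=y_t$.

Otherwise, $x_t$ keeps a slow entry $g_{t,j}+\bar e_{t,j}=r_{t,j}$ of magnitude at least $h_t$. Ties favor slow coordinates, so either $|g_{t,j}|<h_t$ or $g_t=0$. Since $\bar e_{t,j}\ge0$, both cases give $r_{t,j}\ge h_t$. Also $\|\Delta_t\|^2=r_{t,j}^2+h_t^2$. In all these rounds, therefore,

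$$\|\Delta_t\|^2\le2\sum_{j=1}^2r_{t,j}^2\,\mathbf 1\{r_{t,j}>4\}+32\cdot\mathbf 1\{h_t\le4\}.\tag{15}$$

To bound the first term, note that $r_{t,j}\le3$ initially and after each broadcast of coordinate $j$. In other rounds it changes by $\bar u_{t,j}$. Hence

$$r_{t,j}\le3+\max_{0\le k\le t}\sum_{t-k<s\le t}\bar u_{s,j}.$$

Since $\exp(1/2)+\exp(-3/2)<2$, we have $\mathbb E\exp(u_j/6)\le1$ for $j=1,2$. The maximal inequality for nonnegative supermartingales, applied in $k$, gives $\Pr(r_{t,j}>3+z)\le\exp(-Nz/6)$ for $z\ge0$. So

$$\mathbb E\big[r_{t,j}^2\,\mathbf 1\{r_{t,j}>4\}\big]\le16\,\mathbb E\max(r_{t,j}-3,0)^2\le\frac{1152}{N^2}.$$

To bound the second term, let $k=\lceil n/2\rceil$ and $t\ge k$. The number of spikes received by a given fast coordinate during $(t-k,t]$ is binomial with mean at least $N/4$. By Chebyshev's inequality, it is below $N/8$ with probability at most $16/N$.

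By Markov's inequality, with probability at least $1-32/N$, more than $n/2$ fast coordinates receive at least $N/8$ spikes. Only $k-1<n/2$ broadcasts occur in this window before $g_t$ is formed. One of these coordinates has therefore not been reset, and $h_t\ge H/8>4$.

Substituting in (15), and using $2\le n\le N$ and (14), we get

$$\limsup_{\alpha\to0}\frac1T\sum_{t=1}^T\mathbb E\|\Delta_t\|^2\le\frac1N+\frac{4608}{N^2}+\frac{1024}N\le\frac{3329}N\le G^2.$$

Hence $\rho\le1$. ∎

**Remark.** In this example, the bound improves while the quantity it controls gets worse. The last term of (2) accounts for the total stored error. Without downlink compression, that error has norm at most $3$. With it, every stationary run has $B\ge S\ge60$, because $\mathbb Ey=\mu$. Then (6) gives

$$2\langle\mathbb E\delta,\mu\rangle\ge B^2-6B-G^2.$$

Since $\|\mu\|\le G\lesssim n^{-1/2}$, the total stored error satisfies $[r]\gtrsim\sqrt n$ for large $n$.

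## 5 Conclusion

For identically distributed workers and small steps, downlink compression can reduce the mean-square constant in the top$_K$ convergence bound by a factor of order $\sqrt{\min(N,d/K)}$, and by no more. The effect reported by Zou *et al.* can thus occur and can be large. It is limited to a constant factor when the noise is at most comparable to the gradient, and to $O(\sqrt{\log(2d/K)})$ for coordinatewise independent Gaussian noise. For dense gradients and small noise, neither algorithm has a gap constant below order $\sqrt{d/K}$.

Our results concern the convergence bound (2), rather than the true number of iterations, and we give no rate for the limit $\alpha\to0$. The lower bounds apply to the per-round constants measured in [15], but the comparison in Theorem 3.2 is proved only in mean square. We leave open the largest improvement for heterogeneous workers, and whether the logarithm in the Gaussian case is needed.
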